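\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{\textbf{The Gromov--Wasserstein Problem for Weighted Points\\[.5ex]
on the Real Line Is NP-Complete}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
The Gromov--Wasserstein problem asks for a coupling of two weighted point
sets that minimizes the mean squared change of pairwise distances.
On the real line, when one of the sets has just two points, it is the maximum
cut problem with prescribed part sizes.
We prove that the general problem is NP-complete already on the real line,
when coordinates and weights are written in binary, even though weights may
be split arbitrarily.
Under the Exponential Time Hypothesis, it requires time exponential in the
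number of points.
\end{abstract}

\section{Introduction}

Karpinski, Lingas and Sledneu~\cite{KLS} showed how to split $n$ reals into
two parts of prescribed sizes, with the largest total distance between the
parts, in $O(n^4)$ time. Such a split is a matching of the given reals with
a multiset of zeros and ones. The best split is the matching that changes the
pairwise distances least, in the sense of least squares. If the second
multiset is arbitrary, we obtain the Gromov--Wasserstein (GW) problem of
M\'emoli~\cite{M11} in dimension one.

This case has received special attention, because ordinary optimal transport
on the line is solved by sorting, for arbitrary weights. The sliced GW
distance~\cite{V19} was based on the expectation that sorting solves the GW
problem too. Beinert, Heiss and Steidl~\cite{BHS} refuted this for every
positive power of the distance. For the variant with squared distances, there
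are structural results~\cite{DLV} and a convergent cutting plane
method~\cite{RKK}. The variant with inner products has a closed form solution
on the line~\cite{GRG}. Proofs of NP-hardness for general finite metric spaces
appeared recently~\cite{BGP,S26}. We know of no published hardness result for
the line.

We prove that the original GW problem, with the distance $|x-x'|$ and the
squared loss, is NP-complete for two finite weighted subsets of the real line.
Hence, unless P${}={}$NP, there is no exact polynomial time method for
arbitrary weights. The reduction starts from SUBSET-SUM and uses exponentially
large coordinates and weights. It gives no hardness for points of unit weight.

Since mass can be split, the weights cannot simply serve as items of a packing
problem. Instead, we force the optimal couplings into a face of the
transportation polytope that has a planar projection with exponentially many
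vertices on a parabola. Flow polytopes with exponentially complex projections
go back to Zadeh~\cite{Z73}, and Disser and Skutella~\cite{DS} encoded
PARTITION in his networks. Quadratic programs of bounded rank over general
polytopes were shown to be NP-hard by Pardalos and Vavasis~\cite{PV}. We build
on these ideas. Our main task is to obtain both the polytope and the quadratic
function from distances on a line alone.

\section{Preliminaries and General Setting}

Let $X$ and $Y$ be finite multisets of reals of the same cardinality. Each is
given by its distinct values and their multiplicities, which we call
\emph{masses}. The values of $X$ are \emph{columns}, the values of $Y$ are
\emph{rows}, and a pair $p=(x_p,y_p)$ of a column and a row is a \emph{cell}.
An \emph{array} assigns a real number to each cell. A \emph{plan} is a
nonnegative array whose column and row sums are the given masses.
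A \emph{circulation} is an array whose column and row sums are zero.
Distances between arrays are measured in the $\ell_1$ norm.

The \emph{distortion} of a plan $\pi$ is
\[
 \sum_{p,p'}\pi_p\pi_{p'}\bigl(|x_p-x_{p'}|-|y_p-y_{p'}|\bigr)^2 .
\]
Up to normalization, the GW distance is the square root of the least
distortion. In the problem LINE-GW, we are given $X$, $Y$ and a threshold, with
all numbers rational and written in binary. We ask whether some plan has
distortion at most the threshold.

For an array $\pi$, define its \emph{value} and its \emph{potential} by
\[
 F(\pi)=\frac12\sum_{p,p'}\pi_p\pi_{p'}|x_p-x_{p'}|\,|y_p-y_{p'}|,
 \qquad
 \psi_\pi(x,y)=\sum_p\pi_p|x-x_p|\,|y-y_p| .
\]
The distortion of a plan is $C-4F(\pi)$, where $C$ is easily computed from $X$
and $Y$. So a plan is \emph{optimal} if it maximizes $F$. If $Y$ consists of
zeros and ones, then $F$ is the value of a cut as in~\cite{KLS}.

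\begin{lemma}\label{lem:expand}
Let $\delta$ be a circulation, and let $H_\delta(x,y)$ be the sum of $\delta_p$
over the cells with $x_p\le x$ and $y_p\le y$. For every array $\pi$,
\[
 F(\pi+\delta)=F(\pi)+\langle\psi_\pi,\delta\rangle
   +2\iint H_\delta(x,y)^2\,dx\,dy .
\]
\end{lemma}
\begin{proof}
We have to identify the last term with $F(\delta)$. Let $a_p$ and $b_p$ be the
indicators of $x_p\le x$ and $y_p\le y$. Then
\[
 |x_p-x_{p'}|\,|y_p-y_{p'}|
 =\iint(a_p+a_{p'}-2a_pa_{p'})(b_p+b_{p'}-2b_pb_{p'})\,dx\,dy .
\]
Multiply by $\delta_p\delta_{p'}$ and sum. Since
$\sum\delta_p=\sum\delta_pa_p=\sum\delta_pb_p=0$, only the term
$4a_pb_pa_{p'}b_{p'}$ survives, and it gives $4H_\delta^2$.
\end{proof}

Thus $F$ is convex on the polytope of plans, and some vertex is optimal. The
support of a vertex is a forest in the bipartite graph of columns and rows.
Each entry of a vertex is therefore an integer combination of the masses in its
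connected component. In particular, LINE-GW is in NP, and the optimum does not
change if we allow only one-to-one matchings of the two multisets.

We call $\langle\psi_\pi,\delta\rangle$ the \emph{gain} of $\delta$. If $\pi$ is
optimal and $\delta$ is negative only on the support of $\pi$, then the gain is
at most zero. For example, the \emph{exchange} that moves mass from the cells
$(x,y')$ and $(x',y)$ to the cells $(x',y')$ and $(x,y)$ has the gain
\begin{equation}\label{eq:exchange}
 \sum_p\pi_p\bigl(|x'-x_p|-|x-x_p|\bigr)\bigl(|y'-y_p|-|y-y_p|\bigr).
\end{equation}
Gains do not change if we add a function of the form $\varphi(x)+\chi(y)$ to
the potential. We write $\simeq$ for equality up to such a function.

\section{The Reduction}

The idea of the reduction is as follows. We arrange the columns and rows in
nested layers around the origin. Large masses keep the layers in place, and
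small masses carry a number from each layer to the next one inside. A layer can
fold the range of this number in two. After $n$ folds, a linear function
cancels the square of the initial number at $2^n$ points, and these points are
the subset sums of a prescribed sequence. We use two such chains of layers. The
inner one chooses a subset of the input numbers. The outer one chooses a
multiple of a fixed modulus. No mass passes between the chains, but their
interaction in $F$ compares the two choices.

We first describe the polytope and the quadratic function that we want to
simulate. Next, we analyze a model of one layer. Finally, we assemble the
layers and determine the optimal plans.

\subsection{Ladders}

Let $0=N_0<N_1<\dots<N_r$ be integers with $N_i\ge 2N_{i-1}$. The \emph{ladder}
with these \emph{ranges} is the polytope in the variables $t_0,\dots,t_r$,
$f_1,\dots,f_r$, $g_1,\dots,g_r$ defined by $0\le t_i\le N_i$ for all $i$ and,
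for each \emph{step} $i=1,\dots,r$, by
\begin{equation}\label{eq:ladder}
 t_{i-1}=f_i+g_i,\qquad
 f_i\ge\max\{0,\,t_i-N_i+N_{i-1}\},\qquad
 g_i\ge\max\{0,\,N_{i-1}-t_i\}.
\end{equation}
Note that $t_0=f_1=g_1=0$. We regard $t_r$ and $f_i,g_i$ for $i\ge2$ as the
\emph{free variables}. The others are linear functions of them.

Given $t_i\in[0,N_i]$, take the least $f_i$ and $g_i$ allowed by
(\ref{eq:ladder}). At most one of them is positive, and both are at most
$N_{i-1}$. Hence any feasible choice for the steps $r,\dots,i+1$ can be
completed to a point of the ladder. Let
\[
 E=t_r(N_r-t_r)-\sum_{i=1}^r(N_i-N_{i-1})(N_{i-1}-t_{i-1}).
\]

\begin{lemma}\label{lem:ladder}
\emph{(a)} We have $E\ge0$ on the ladder. The values of $t_r$ at the points
with $E=0$ are exactly the subset sums of the numbers $N_i-N_{i-1}$.

\emph{(b)} Let $r\ge2$ and $N_i=2^{i-1}U$ for $i\ge1$. The values of $t_r$ at
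the points with $E=t_1=0$ are exactly the odd multiples of $U$ in $[0,N_r]$.
At these points, $t_r+\sum_ig_i=(t_r-U)/2+N_{r-1}$.
\end{lemma}
\begin{proof}
Put $E_i=(t_i-N_{i-1}+t_{i-1})(N_i-N_{i-1}-t_i+t_{i-1})$. Expanding gives
\[
 E_i=t_i(N_i-t_i)-t_{i-1}(N_{i-1}-t_{i-1})-(N_i-N_{i-1})(N_{i-1}-t_{i-1}),
\]
so $E=\sum_iE_i$. By (\ref{eq:ladder}), the first factor of $E_i$ is at least
$f_i$ and the second is at least $g_i$. Hence $E\ge0$, with equality if and
only if every step has one of the forms
\[
 (f_i,g_i,t_i)=(0,\;t_{i-1},\;N_{i-1}-t_{i-1})
 \quad\text{or}\quad
 (f_i,g_i,t_i)=(t_{i-1},\;0,\;N_i-N_{i-1}+t_{i-1}).
\]
Both forms are feasible for every $t_{i-1}\in[0,N_{i-1}]$, because
$N_i\ge2N_{i-1}$. The set of subset sums of the first $i-1$ differences is
invariant under $t\mapsto N_{i-1}-t$. Part (a) follows by induction.

In (b), $t_1=0$ gives $t_2=U$. By induction, $t_i$ ranges over the odd
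multiples of $U$ in $[0,N_i]$ for $i\ge2$. For these $i$, both forms satisfy
$2g_i=N_{i-1}+t_{i-1}-t_i$. Summing, we get $2\sum_ig_i=N_r-U-t_r$.
\end{proof}

Fix an instance of SUBSET-SUM~\cite{K72}. It consists of positive integers
$w_1,\dots,w_n$ and $b$, and asks whether some subset of the $w_i$ has the sum
$b$. Put
\[
 U=1+b+\sum_iw_i,\qquad Z=Z_0\,2^nU,\qquad \omega=Z^{2n+15},
\]
where $Z_0$ is a sufficiently large absolute integer constant. The constants in
our $O$-notation depend neither on the instance nor on $Z_0$.

The \emph{outer ladder} has $n+2$ steps and the ranges $N_i=2^{i-1}U$ for
$i\ge1$. The \emph{inner ladder} has $n$ steps, and we mark its symbols with
primes. Its ranges are given by $N'_i-N'_{i-1}=w_i+2^{i-1}U$, so that
$N'_i\ge2N'_{i-1}$. The ranges of either ladder sum to at most $Z$.

Let $\xi$ be the vector of the free variables of both ladders. We call $\xi$
\emph{admissible} if it describes a point of each ladder. Write
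\[
 v=t_{n+2},\qquad v'=t'_n,\qquad q=v+\sum_{i=1}^{n+2}g_i,\qquad h=\frac{v-U}{2},
\]
and define
\[
 \Psi(\xi)=\Bigl(Z^3+\frac14\Bigr)(E+t_1)+(\omega+1)E'
   +(h+b-v')^2+2v'(h+N_{n+1}-q).
\]
This is a quadratic polynomial in $\xi$. Its linear coefficients are
$O(\omega Z)$, and its part of degree two is
\begin{equation}\label{eq:quad}
 -\bigl(Z^3v^2+\omega v'^2+2qv'\bigr).
\end{equation}

\begin{lemma}\label{lem:gap}
If the SUBSET-SUM instance has a solution, then $\Psi(\xi)=0$ for some
admissible $\xi$. Otherwise, $\Psi(\xi)\ge1$ for every admissible integer
vector $\xi$.
\end{lemma}
\begin{proof}
Given a solution, Lemma~\ref{lem:ladder}(a) yields a point with $E'=0$ and
$v'=b+jU$, where $0\le j<2^n$. Part (b) yields a point with $E=t_1=0$ and
$v=(2j+1)U$. Then all four terms of $\Psi$ vanish.

Now suppose that there is no solution, and let $\xi$ be admissible and
integral. If $E+t_1\ge1$, then $\Psi\ge Z^3-O(Z^2)\ge1$. Otherwise, the last
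term of $\Psi$ vanishes and $h$ is a multiple of $U$. If $E'\ge1$, we are done.
If $E'=0$, then $v'$ is congruent modulo $U$ to a subset sum of the $w_i$. This
sum and $b$ are distinct numbers in $[0,U)$, so $h+b-v'$ is a nonzero integer.
\end{proof}

\subsection{A model of one layer}

Consider the columns $-3,-2,0,3$ and the rows $-40,0,35,50,54$. Let $\rho^*$ be
the array with the masses $4$, $18$ and $5$ in the cells $(-2,35)$, $(0,0)$ and
$(3,50)$. The cell $(0,0)$ will stand for all the inner layers. The outer
layers will add $-3xy$ to the potential. Accordingly, we put
\begin{align*}
 \Phi(\rho)&=F(\rho)-3\sum_p\rho_px_py_p,\\
 \psi^*(x,y)&=4|x+2|\,|y-35|+18|x|\,|y|+5|x-3|\,|y-50|-3xy .
\end{align*}
Direct evaluation shows that $\psi^*(x,y)=\varphi(x)+\chi(y)-\sigma(x,y)$ on
the twenty cells, where the \emph{slack} $\sigma$ and the functions
$\varphi,\chi$ are as follows.
\begin{equation}\label{eq:slack}
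\begin{array}{r|rrrr|r}
 \sigma & x=-3 & x=-2 & x=0 & x=3 & \chi(y)\\ \hline
 y=54  & 0    & 0    & 536 & 8    & 748\\
 y=50  & 120  & 0    & 360 & 0    & 480\\
 y=35  & 420  & 0    & 0   & 720  & 225\\
 y=0   & 2240 & 1400 & 0   & 2400 & 1030\\
 y=-40 & 0    & 120  & 0   & 0    & 1950\\ \hline
 \varphi(x) & 2850 & 1620 & 0 & 2070 &
\end{array}
\end{equation}
The ten cells of zero slack form two independent cycles. These cycles will
carry the variables $f_i$ and $g_i$ of one step.

\begin{lemma}\label{lem:model}
Every nonnegative array $\rho$ with the column and row sums of $\rho^*$
satisfies $\Phi(\rho)\le\Phi(\rho^*)$ and
$\|\rho-\rho^*\|_1=O(\Phi(\rho^*)-\Phi(\rho))$.
\end{lemma}
\begin{proof}
The circulation $\delta=\rho-\rho^*$ is a linear function of
\[
 \alpha=\rho(-2,0),\qquad \beta=\rho(-2,50),\qquad
 \gamma=\rho(3,0),\qquad \zeta=5-\rho(3,50).
\]
Here $\alpha,\beta\in[0,4]$ and $\gamma,\zeta\in[0,5]$. Moreover,
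$\rho(3,35)=\zeta-\gamma$ and $\rho(0,50)=\zeta-\beta\ge0$. The function
$H_\delta$ takes the values $\alpha,-\beta,-\gamma,-\zeta$ on rectangles of the
areas $70,30,105,45$, and vanishes elsewhere. By Lemma~\ref{lem:expand} and
(\ref{eq:slack}),
\begin{align*}
 \Phi(\rho^*)-\Phi(\rho)
 &=1400\alpha+2400\gamma+720(\zeta-\gamma)+360(\zeta-\beta)\\
 &\qquad-140\alpha^2-60\beta^2-210\gamma^2-90\zeta^2\\
 &\ge840\alpha+630\gamma+630\zeta-600\beta
 \;\ge\;15(\alpha+\beta+\gamma+\zeta).\qedhere
\end{align*}
\end{proof}

\subsection{The two multisets}

The instance has the layers $0,\dots,2n+5$, numbered from the inside.
\begin{itemize}
\item Layer $0$ is the \emph{core}.
\item Layers $1,\dots,n$ are \emph{folds} for the steps $1,\dots,n$ of the
inner ladder. Layer $n+1$ is the \emph{switch} of this ladder.
\item Layers $n+2,\dots,2n+3$ are folds for the steps $1,\dots,n+2$ of the
outer ladder. Layer $2n+4$ is the switch of this ladder.
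\item Layer $2n+5$ is the \emph{anchor}.
\end{itemize}
Layer $k$ has a \emph{scale} $S_k$. We put $S_0=1$ and $S_k=ZS_{k-1}$, except
that
\[
 S_{n+1}=\omega Z^3S_n,\qquad S_{2n+4}=Z^7S_{2n+3}.
\]
Let $\kappa=18\,\omega S_{n+1}^2$. The $j$-th fold from the inside, where
$1\le j\le2n+2$, has the \emph{unit}
\[
 m=3^j\,2^{2n+2-j}\,\kappa\,\omega Z^2 .
\]
A switch or the anchor has the unit of the nearest fold inside it. The core has
the unit of the first fold. We put $u=\omega$ in the layers of the inner ladder
and $u=1$ in those of the outer ladder. We omit the primes when a statement
applies to both ladders.

The following table gives the labels and the masses of the columns and rows.
\[
\renewcommand{\arraystretch}{1.1}
\begin{array}{l|rl|rl}
 \text{layer}&\text{column}&\text{mass}&\text{row}&\text{mass}\\ \hline
 \text{core}&0&18m&0&18m\\ \hline
 \text{fold of step }i&-3&uN_i&54&uN_{i-1}\\
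   &-2&4m&50&5m\\
   &3&5m+u(N_i-N_{i-1})&35&4m\\
   & & &-40&u(N_i-N_{i-1})\\ \hline
 \text{switch}&1&uN_r&5&uN_r\\
   & & &-4&uN_r\\ \hline
 \text{anchor}&-1&3m&1&3m
\end{array}
\]
The coordinate of a column or row of layer $k$ is $S_k$ times its label, with
the following corrections. In a fold of step $i\ge2$, we add \emph{shifts}
$\theta$ and $\theta'$ to the labels $50$ and $54$. In a switch, we add one
shift $\theta$ to both row labels. Thus there is one shift for each free
variable. The shifts will be chosen in $[-1,1]$, so they do not affect the
order of the rows.

The rows $35$ and $-40$ of a fold, and the rows $5$ and $-4$ of a switch, are
its upper and lower \emph{outlets}. For any vector $\xi$, we define an array
$\pi_\xi$ as follows. In the core and in the anchor, the column is matched with
the row. A switch has $u(N_r-t_r)$ in the cell $(1,5)$ and $ut_r$ in the cell
$(1,-4)$. If layer $k$ is a fold of step $i$, then its columns are filled thus:
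\begin{equation}\label{eq:fold}
\begin{array}{l|ccc}
 \text{row}&-3&-2&3\\ \hline
 \text{upper outlet of layer }k+1&ut_i&0&0\\
 54&u(N_{i-1}-f_i)&uf_i&0\\
 50&0&ug_i&5m-ug_i\\
 35&0&4m-ut_{i-1}&0\\
 -40&u(N_i-N_{i-1}-t_i+f_i)&0&u(t_i-N_{i-1}+g_i)\\
 \text{lower outlet of layer }k+1&0&0&u(N_i-t_i)
\end{array}
\end{equation}
All other entries are zero. The fold leaves $ut_{i-1}$ and
$u(N_{i-1}-t_{i-1})$ in its own outlets. These are the amounts taken by the
fold of step $i-1$, and both are zero if $i=1$. Likewise, a switch leaves the
amounts taken by the fold of step $r$. Hence $\pi_\xi$ always has the required
column and row sums. It is a plan if $\xi$ is admissible.

The \emph{skeleton} is the array obtained from $\pi_\xi$ by replacing $u$ with
zero. If $\xi$ is admissible or zero, then $\pi_\xi$ is within $O(\omega Z)$ of
the skeleton. This is $O(m/Z)$ for every unit $m$. Let layer $k$ be a fold or a
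switch with the unit $m$. The units of consecutive folds have the ratio $3/2$,
which gives the following two facts by induction.
\begin{itemize}
\item[(S1)] The skeleton has the mass $27m$ in the layers $0,\dots,k$.
\item[(S2)] In the layers beyond $k$, the skeleton mass with $x>0$ minus the
skeleton mass with $x<0$ equals $-3m$. All this mass has $y>0$.
\end{itemize}

Let $B_k$ be the set of cells whose column and row both belong to the layers
$0,\dots,k$. To \emph{collapse} $B_k$, we divide the coordinates of layer $k$ by
$S_k$ and replace those of the smaller layers by zero. We write
$(\tilde x,\tilde y)$ for the image of a cell $(x,y)$. We write $\tilde\pi$ for
the image of the part of $\pi$ in $B_k$, with all masses divided by the unit of
layer $k$.

\begin{lemma}\label{lem:local}
Let layer $k$ be a fold or a switch with the unit $m$ and the scale $S$. Let
$\pi$ be either $\pi_0$, or a plan that agrees with $\pi_\xi$ outside $B_k$ for
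some admissible $\xi$. For all shifts in $[-1,1]$, we have on $B_k$
\begin{equation}\label{eq:localpot}
 \psi_\pi(x,y)\simeq
 mS^2\bigl(\psi_{\tilde\pi}(\tilde x,\tilde y)-3\tilde x\tilde y+O(1/Z)\bigr).
\end{equation}
In the second case, also
\begin{equation}\label{eq:localval}
 F(\pi)-F(\pi_\xi)
 =m^2S^2\bigl(\Phi(\tilde\pi)-\Phi(\tilde\pi_\xi)+O(1/Z)\bigr).
\end{equation}
\end{lemma}
\begin{proof}
Let $p\notin B_k$ be a cell with $\pi_p\ne0$. Its row belongs to a layer beyond
$k$. If its column does too, then on $B_k$ we have
$|x-x_p|\,|y-y_p|\simeq\operatorname{sgn}(x_py_p)\,xy$. Otherwise, its column
belongs to layer $k$, and $|x-x_p|\,|y-y_p|\simeq\pm|x-x_p|\,y$. Both
expressions are $O(S^2)$. By (S2), the part of $\pi$ outside $B_k$ therefore
has on $B_k$ the potential $\simeq-3mxy+O(mS^2/Z)$.

The part of $\pi$ in $B_k$ has the norm $O(m)$. Every cell of $B_k$ satisfies
$x=S(\tilde x+O(1/Z))$ and $y=S(\tilde y+O(1/Z))$. This gives
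(\ref{eq:localpot}).

Finally, $F(\pi)$ is the sum of the values of the two parts and the inner
product of the inner part with the potential of the outer part. The plans $\pi$
and $\pi_\xi$ have the same outer part, and their inner parts have the same
column and row sums. So the terms suppressed by $\simeq$ cancel, and
(\ref{eq:localval}) follows.
\end{proof}

We now use the shifts to adjust the linear part of the polynomial
$\xi\mapsto F(\pi_\xi)$.

\begin{lemma}\label{lem:shifts}
One can compute in polynomial time rational shifts, all of size $O(1/Z)$, such
that $F(\pi_\xi)$ and $-\kappa\Psi(\xi)$ have the same linear part.
\end{lemma}
\begin{proof}
Assign $f_i$ and $g_i$ to the fold of step $i$, and $t_r$ to the switch.
Increasing a free variable of layer $k$ by one adds $u\delta$ to $\pi_\xi$,
where $\delta$ is a circulation in $B_k$ with $O(1)$ nonzero entries, each
$\pm1$. The linear coefficient of this variable in $F(\pi_\xi)$ is
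$u\langle\psi_{\pi_0},\delta\rangle$. After collapsing, $\delta$ has the
following entries, where cells are named by their labels.
\[
\begin{array}{c|l|l}
 &+1&-1\\ \hline
 f_i&(-2,54),\ (-3,-40),\ (0,35)&(-3,54),\ (-2,35),\ (0,-40)\\
 g_i&(-2,50),\ (3,-40),\ (0,35)&(3,50),\ (-2,35),\ (0,-40)\\
 t_r&(1,-4),\ (0,5)&(1,5),\ (0,-4)
\end{array}
\]
By (S1), the bracket in (\ref{eq:localpot}) is known up to $O(1/Z)$. For a
fold, it is $\psi^*$ with $50$ replaced by $50+\theta$. For a switch, it is
$27|\tilde x|\,|\tilde y|-3\tilde x\tilde y$. We evaluate these functions at
the shifted cells. The coefficients of $f_i$, $g_i$ and $t_r$, divided by
$umS_k^2$, turn out to be
\[
 10\theta-30\theta'+O(1/Z),\qquad -48\theta+O(1/Z),\qquad -54\theta+O(1/Z).
\]

Let $\Theta$ be the vector of all shifts. The vector of the normalized
coefficients is thus $A\Theta+\eta(\Theta)$, where $A$ is block diagonal with
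$\|A^{-1}\|_\infty=O(1)$, and $\|\eta(\Theta)\|_\infty=O(1/Z)$ on the cube
$\|\Theta\|_\infty\le1$. The order of the rows is fixed on this cube, so $\eta$
is an affine map there, with explicitly computable rational coefficients.
Consequently, its constant term and the operator norm of its linear part are
both $O(1/Z)$.

The required values of the normalized coefficients are
$O(\kappa\omega Z/m)=O(1/Z)$. For large $Z_0$, we obtain a nonsingular linear
system whose solution has the maximum norm $O(1/Z)$, and so lies in the cube.
We solve it by Gaussian elimination.
\end{proof}

We fix these shifts. This completes the description of $X$ and $Y$.

\subsection{The optimal plans}

\begin{lemma}\label{lem:face}
Every optimal plan equals $\pi_\xi$ for some admissible $\xi$.
\end{lemma}
\begin{proof}
Let $\pi$ be optimal. We show for $k=2n+4,\dots,0$ that $\pi$ agrees outside
$B_k$ with $\pi_\xi$ for some admissible $\xi$. Since $B_0$ is a single cell,
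this proves the lemma.

\smallskip\noindent\emph{The anchor.}
Let $m$ and $S$ be the unit and the scale of the anchor. Suppose that its cell
has the mass $3m-a$, where $0<a\le3m$. Then the anchor column uses another row,
and the anchor row uses another column. By (\ref{eq:exchange}) and (S1), the
exchange that moves mass into the anchor cell has the gain
\[
 S^2\bigl((27m-a)+(3m-a)-2a+O(m/Z)\bigr)\ge mS^2\bigl(18-O(1/Z)\bigr)>0 .
\]
This contradiction proves the claim for $k=2n+4$.

Now assume the claim for some $k\ge1$. We first show that the columns of layer
$k$ are filled as required. Then we deal with the mass left in its outlets. Let
$m$ and $S$ be the unit and the scale of layer $k$. The shifts are $O(1/Z)$, so
we may drop them from the collapsed coordinates in Lemma~\ref{lem:local}.

\smallskip\noindent\emph{The column of a switch.}
The masses of a switch are $O(m/Z)$. Hence $\tilde\pi$ is within $O(1/Z)$ of
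the mass $27$ at the origin. Suppose that the column of the switch uses a row
of a smaller layer. The upper outlet has the same mass as this column, so it
uses a column of a smaller layer. By (\ref{eq:localpot}), the exchange into the
cell $(1,5)$ has the gain $mS^2(120+O(1/Z))>0$, a contradiction. So the column
is split between the two outlets, which defines $t_r\in[0,N_r]$.

\smallskip\noindent\emph{The columns of a fold.}
The array $\tilde\pi_\xi$ is within $O(1/Z)$ of $\rho^*$, and it uses only
cells of zero slack. By optimality and (\ref{eq:localval}), we have
$\Phi(\tilde\pi)\ge\Phi(\rho^*)-O(1/Z)$. The arrays $\tilde\pi$ and
$\tilde\pi_\xi$ have the same column and row sums. By removing and then adding
$O(1/Z)$ of mass, we can turn $\tilde\pi$ into a nonnegative array with the
sums of $\rho^*$. This changes $\Phi$ by $O(1/Z)$. Lemma~\ref{lem:model} now
gives $\|\tilde\pi-\rho^*\|_1=O(1/Z)$. By (\ref{eq:localpot}) and
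(\ref{eq:slack}), it follows that on $B_k$
\begin{equation}\label{eq:near}
 \psi_\pi(x,y)\simeq mS^2\bigl(-\sigma(\tilde x,\tilde y)+O(1/Z)\bigr).
\end{equation}

Suppose that $\tilde\pi$ uses a cell of positive slack. The circulation
$\tilde\pi_\xi-\tilde\pi$ is negative there. Hence this cell lies on a simple
cycle of cells on which the circulation is alternately negative and positive.
Let the negative cells be $(\tilde x_j,\tilde y_j)$ and the positive cells be
$(\tilde x_j,\tilde y_{j+1})$, with cyclic indices. There are at most four of
each kind. The positive cells are used by $\tilde\pi_\xi$, so their slack is
zero.

For each $j$, choose a cell $(x_j,y_j)$ in the support of $\pi$ that collapses
to $(\tilde x_j,\tilde y_j)$. Consider the circulation that moves mass from the
cells $(x_j,y_j)$ to the cells $(x_j,y_{j+1})$. The least positive slack is
$8$, so by (\ref{eq:near}) its gain is at least $mS^2(8-O(1/Z))>0$. This is a
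contradiction.

Thus $\tilde\pi$ uses only cells of zero slack. Let $uf_i$ and $ug_i$ be the
masses of $\pi$ in the cells $(-2,54)$ and $(-2,50)$ of the fold, and put
$t_{i-1}=f_i+g_i$. The sums of the three columns and of the rows $50$ and $54$
force the entries (\ref{eq:fold}). These entries and the masses left in the
outlets are nonnegative. This gives (\ref{eq:ladder}) and
$0\le t_{i-1}\le N_{i-1}$.

\smallskip\noindent\emph{The outlets.}
In both cases, we complete the values found so far to a new admissible vector
$\xi$. Now $\pi$ and $\pi_\xi$ can differ outside $B_{k-1}$ only in where they
put the mass left in the outlets of layer $k$. If layer $k$ is a fold of step
$1$, there is no such mass. Otherwise, layer $k-1$ is a fold. From now on, let
$i$, $m$ and $S$ be its step, unit and scale, and collapse with respect to it.
The upper and lower outlets of layer $k$ have $ut_i$ and $u(N_i-t_i)$ left.

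Let $y'$ be one of these outlets, so that $|y'|\ge ZS$. Let $x,x'$ be columns
and $y$ a row of $B_{k-1}$. We estimate the gain (\ref{eq:exchange}) in three
parts.
\begin{itemize}
\item The skeleton cells $p$ of the layers $k,k+1,\dots$ satisfy
$y_p\ge\max\{y,y'\}$. By (S2), they contribute $-3m(x'-x)(y'-y)$.
\item For $p\in B_{k-1}$, the last factor in (\ref{eq:exchange}) is
$|y'|+O(S)$. The column sums of $\pi$ in $B_{k-1}$ are within $O(m/Z)$ of those
of the skeleton. So these cells contribute
$mS|y'|\bigl(e(\tilde x')-e(\tilde x)+O(1/Z)\bigr)$, where
$e(x)=4|x+2|+18|x|+5|x-3|$.
\item The rest of $\pi$ has the norm $O(m/Z)$ and contributes $O(mS|y'|/Z)$.
\end{itemize}
The gain is therefore $mS|y'|\bigl(d(\tilde x')-d(\tilde x)+O(1/Z)\bigr)$,
where $d$ is given by
\[
\begin{array}{l|rrrr}
 x&-3&-2&0&3\\ \hline
 \text{upper outlet: }\ d(x)=e(x)-3x&97&67&23&65\\
 \text{lower outlet: }\ d(x)=e(x)+3x&79&55&23&83
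\end{array}
\]
Column $3$ of layer $k-1$ has more mass than is left in the outlets, so it uses
a row of $B_{k-1}$. If the lower outlet used another column of $B_{k-1}$, an
exchange would have a positive gain. So all its remaining mass is in column
$3$.

Suppose that the upper outlet uses a column of $B_{k-1}$ other than column
$-3$. Then column $-3$, whose mass is $uN_i\ge ut_i$, uses a row of $B_{k-1}$.
Again an exchange has a positive gain. Hence $\pi$ agrees with $\pi_\xi$
outside $B_{k-1}$.
\end{proof}

\begin{lemma}\label{lem:value}
For every admissible $\xi$,
\[
 F(\pi_\xi)=F(\pi_0)+\kappa\bigl(\Psi(0)-\Psi(\xi)+O(1/Z)\bigr).
\]
\end{lemma}
\begin{proof}
Write $\pi_\xi-\pi_0=\delta+\delta'$, where the circulations $\delta$ and
$\delta'$ come from the variables of the outer and the inner ladder. Put
$H=H_\delta$ and $H'=H_{\delta'}$. Everywhere, $H=O(Z)$ and $H'=O(\omega Z)$.

The function $H$ vanishes unless $y$ lies between the two rows of the outer
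switch and $-3S_{2n+3}\le x\le S_{2n+4}$. These rows are at the distance
$9S_{2n+4}$, since they have the same shift. In the interior of the part of
this rectangle with $x>3S_{2n+3}$, only the switch column lies to the right.
There $H=-v$. The remaining part has the area $O(S_{2n+3}S_{2n+4})$.

In the same way, $H'=-\omega v'$ on a rectangle of the area
$9S_{n+1}^2-O(S_nS_{n+1})$. The rest of the support of $H'$ has the area
$O(S_nS_{n+1})$.

On the support of $H'$, the function $H$ is constant. It is the sum of $\delta$
over the cells with two negative coordinates. These are the cells $(-3,-40)$ of
the outer folds, so the constant is
\[
 \sum_{i=1}^{n+2}(f_i-t_i)=-v-\sum_{i=1}^{n+2}g_i=-q .
\]
Consequently,
\begin{align*}
 2\iint(H+H')^2
 &=18S_{2n+4}^2v^2+18S_{n+1}^2\bigl(\omega^2v'^2+2\omega qv'\bigr)\\
 &\qquad+O\bigl(Z^2S_{2n+3}S_{2n+4}+\omega^2Z^2S_nS_{n+1}\bigr).
\end{align*}
We have $S_{2n+3}=Z^{n+2}S_{n+1}$, $S_{2n+4}=Z^{n+9}S_{n+1}$ and
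$S_n=S_{n+1}/(\omega Z^3)$. Hence the right-hand side equals
\[
 \kappa\bigl(Z^3v^2+\omega v'^2+2qv'+O(1/Z)\bigr).
\]
The claim follows from (\ref{eq:quad}) and Lemmas~\ref{lem:expand}
and~\ref{lem:shifts}.
\end{proof}

\begin{theorem}\label{theo:main}
LINE-GW, with coordinates and multiplicities written in binary, is NP-complete.
This holds both for fractional plans and for one-to-one matchings of the two
multisets, and even if all coordinates are integers.
\end{theorem}
\begin{proof}
In Section~2, we saw that the problem is in NP and that its two versions have
the same optimum. Given an instance of SUBSET-SUM, construct $X$ and $Y$ as
above and delete the rows of mass zero. There are $O(n)$ columns and rows. The
scales and the masses have $O(n\log Z)$ bits, and the shifts are computed by
Lemma~\ref{lem:shifts}. So the construction takes polynomial time. Put
\[
 T=F(\pi_0)+\kappa\bigl(\Psi(0)-\tfrac12\bigr).
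\]
If the SUBSET-SUM instance has a solution, then Lemmas~\ref{lem:gap}
and~\ref{lem:value} give a plan of value greater than $T$.

Suppose that it has no solution, and take an optimal vertex of the polytope of
plans. By Lemma~\ref{lem:face}, this vertex is $\pi_\xi$ for an admissible
$\xi$. Its entries are integers, so the variables of the outer ladder are
integers. No cell of its support joins the layers $0,\dots,n+1$ to the other
layers, and all masses of these layers are divisible by $\omega$. Hence the
entries in these layers are divisible by $\omega$, and the variables of the
inner ladder are integers too. By Lemmas~\ref{lem:gap} and~\ref{lem:value}, the
optimal value is less than $T$.

Thus the least distortion is at most $C-4T$ if and only if the SUBSET-SUM
instance has a solution. Finally, we multiply all coordinates by a common
denominator, and the threshold by its square.
\end{proof}

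\begin{corollary}
Consider two probability measures on $[0,1]$, each with at most $l$ atoms,
whose positions and weights are rationals of total bit length $L$.
\begin{itemize}
\item[\emph{(a)}] Unless $\mathrm{P}=\mathrm{NP}$, their GW distance cannot be
computed with an additive error $\varepsilon$ in time polynomial in $L$ and
$\log(1/\varepsilon)$.
\item[\emph{(b)}] Under the Exponential Time Hypothesis, its square cannot be
computed exactly in time $2^{o(l)}L^{O(1)}$.
\end{itemize}
\end{corollary}
\begin{proof}
For integer coordinates and masses, the least distortion is an integer with
polynomially many bits. Normalizing the masses and mapping both multisets into
$[0,1]$ by one affine map divides it by a known number of polynomial length. So
it can be recovered from polynomially many bits of the distance. This proves
(a).

The standard reduction from 3-SAT to SUBSET-SUM turns a formula with $s$
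clauses into $O(s)$ numbers, and our reduction then gives $l=O(s)$. By the
sparsification lemma~\cite{IPZ}, the Exponential Time Hypothesis excludes the
time $2^{o(s)}$ for 3-SAT. This proves (b).
\end{proof}

\section{Final Remarks}

The reduction needs large multiplicities, so Theorem~\ref{theo:main} does not
apply to multisets listed element by element, as they are in~\cite{KLS}. It
also does not exclude approximation in time polynomial in $1/\varepsilon$.
Moreover, it is specific to the distance $|x-x'|$. In Lemma~\ref{lem:local}, we
used that the influence of a remote cell depends only on its mass and its
quadrant. This fails for squared distances.

Our coordinates are exponentially large as well. It would be interesting to
know whether the problem remains NP-hard for two histograms with binary weights
on the equally spaced points $1,\dots,l$.

\end{document}
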